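# Exact Scale-Invariance with Countably Many States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system is scale-invariant if multiplying its input by a positive constant can be compensated by changing its initial condition. The known mechanism is an integral feedback which estimates the scale by a real number and divides it out. A system which counts molecules has no real-valued state. Here, we ask whether the law of its whole output trajectory can nevertheless be exactly scale-invariant. We answer this for Markov jump systems with a countable output alphabet and rates affine in the input. Every recurrent system made of a real-valued integrator and a countable variable part is reproduced exactly by a recurrent, scale-invariant Markov chain with countably many states. This holds for all inputs and all initial laws with lower semicontinuous densities, and positive recurrence is preserved. Conversely, every recurrent scale-invariant chain has the behaviors of such an integral feedback. Our chain stores an interval in place of the estimate, and absorbs an arbitrarily small surplus of input molecules. We also prove that a positive recurrent chain which responds to its input and detects fold-changes needs both infinitely many states and unreported absorptions. The examples include an exact fold-change detector with two integer variables. The internal rates of our chains are not restricted to mass-action kinetics.

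## I. Introduction

Scale-invariance, or fold-change detection, describes sensory systems whose entire response depends only on relative changes of the stimulus [6], [20]. For analytic and irreducible differential equations, it is equivalent to equivariance: each scaling of the input is matched by a transformation of the state [19], [12]. Starting from this equivalence, Lang [11] derived the normal form

$$
\dot{\hat p}=h_e(z,\hat u),\qquad \hat u=e^{-\hat p}u,\qquad \dot z=f_z(z,\hat u),\qquad y=h_z(z). \tag{1}
$$

An integrator $\hat p$ estimates the logarithm of the scale, and the variable part $z$ sees only the rescaled input $\hat u$. He concluded that invariance has a single mechanism.

This mechanism uses a continuum of states, one for each scale factor. At the molecular level, however, copy numbers and modification levels are integers. If $\hat p$ is restricted to a lattice, only a lattice of scalings remains a symmetry. Does exact scale-invariance then exist only in the limit of infinitely many molecules, or can a system divide by an estimate which it does not store?

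To our knowledge, this question has not been studied. The stochastic invariance results of [19], [21] concern random motion steered by a deterministic equivariant system. Antithetic integral feedback [3] does work with finitely many molecules, but the quantity which it fixes is a stationary mean. The closest analogue occurs in probabilistic counting, where integer registers produce errors periodic in the logarithm of the count [5]. These can be removed by real-valued offsets, drawn at random once and kept forever [17], [14]. For a single sensor, such an offset is again a continuous state.

In this article, we show that no continuous state is needed. We formulate (1) for jump systems and prove that every recurrent system of this form with a countable variable part has an exact recurrent realization on a countable set. Conversely, the normal form describes the behaviors of all recurrent scale-invariant chains (Theorem 1). Recurrence is essential to the problem, since it excludes chains which simply record their entire history. We then show that equivariance fails for every discrete system which responds to its input, and identify three features which such systems need instead (Theorem 2). Finally, on finite time intervals, every system (1) with locally Lipschitz right-hand sides and continuous output is a limit of exactly invariant chains (Theorem 3).

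The proof combines uniformization [7], the intertwining of Markov processes [18], [4], and regeneration by splitting [16], [1]. Representing a random real number by finitely many of its digits is familiar from exact sampling [9]. Our task is to arrange these tools so that a single table of rates works for all time-dependent inputs, and so that the number of stored digits does not drift to infinity.

## II. Background and Notation

Inputs are piecewise continuous, locally bounded functions $u:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. Let $Y$ be a countable alphabet and $\varnothing$ an additional *silent* symbol. A *system* is a Markov jump process on a space $X$ which moves from $x$ to $dx'$ and emits $y\in Y\cup\{\varnothing\}$ at rate

$$
R_{0,y}(x,dx')+u(t)\,R_{1,y}(x,dx'), \tag{2}
$$

with nonnegative kernels $R_{i,y}$. Transitions of type $i=0$ are *spontaneous*. Those of type $i=1$ are *absorptions*, such as the capture of a photon or a ligand. A transition may leave the state unchanged. We assume that the total rates $\lambda_i(x)=\sum_yR_{i,y}(x,X)$ are finite, and that the process does not explode for any input or initial state. We call $\lambda_1$ the *gain*, and the system *discrete* if $X$ is countable.

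The output is the sequence of non-silent symbols together with their times. This covers outputs which are countably valued functions of the state, by emitting the new value at each change. For an initial law $\alpha$, let $b_\alpha(u)$ be the law of the output under the input $u$. The map $b_\alpha$ is a *behavior* of the system. We write $b_x$ if the system starts in $x$, and set $(S_pb)(u)=b(e^{-p}u)$.

A system is *scale-invariant* if, for every $\alpha$ and $p\in\mathbb R$, there is an initial law $\alpha'$ such that

$$
b_{\alpha'}(e^pu)=b_\alpha(u)\qquad\text{for all inputs }u. \tag{3}
$$

Equivalently, its set of behaviors is closed under all $S_p$. This is the analogue of the definition in [12], [11], with initial laws in place of initial states.

A discrete system is *recurrent* if it has a state $o$ in which it almost surely spends an infinite time, for every initial state and every constant input $\bar u>0$. A system on $Z\times\mathbb R$, with $Z$ countable, is *recurrent* if there is a $z_*\in Z$ such that the same holds for every set $\{z_*\}\times B$ with $B$ of positive Lebesgue measure. Both are instances of Harris recurrence.

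A recurrent system is *ergodic* if it has a stationary law $\mu_{\bar u}$ for every $\bar u>0$. This law is then unique, and the fraction of time spent in a set converges almost surely to its stationary probability [2]. An ergodic system *detects fold-changes* if

$$
b_{\mu_{e^p\bar u}}(e^pu)=b_{\mu_{\bar u}}(u)\qquad\text{for all }p,\ \bar u,\ u. \tag{4}
$$

This corresponds to the definition by pre-adaptation in [20]. For ergodic discrete systems, (3) implies (4). To see this, precede $u$ by the constant $\bar u$ for a time $T$, and use that the law of the chain converges in total variation as $T\to\infty$.

We will use the following criterion [15, Theorem 4.2]. Suppose that the generator of a non-explosive process satisfies $\mathcal LV\le-c+d\mathbf 1_B$, with $c>0$, a closed set $B$, and a function $V\ge0$ bounded on $B$. Suppose also that the laws at time $1$ from all points of $B$ dominate a common nonzero measure. Then the process is positive Harris recurrent, and every set charged by this measure has positive stationary probability.

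## III. The Mechanism of Discrete Invariance

A system is in *normal form* if its state is $(z,\hat p)\in Z\times\mathbb R$, with $Z$ countable, and if it makes the transition $(z,\hat p)\to(z',\hat p+s)$ and emits $y$ at rate

$$
K_{0,y}(z,z',ds)+\hat u(t)\,K_{1,y}(z,z',ds),\qquad \hat u=e^{-\hat p}u. \tag{5}
$$

As in (1), the variable part sees only $\hat u$, and $\hat p$ accumulates the increments which it produces. Translating $\hat p$ by $p$ compensates the scaling $u\mapsto e^pu$. Thus, every normal form is scale-invariant, and every ergodic one satisfies (4).

A basic example is the *record estimator*, for which $Z$ is a single point. With $\kappa,\Delta>0$ and independent standard exponential variables $E$, its transitions are

$$
\hat p\to\hat p-\Delta\ \text{ at rate }\kappa,\qquad \hat p\to\hat p+E\ \text{ at rate }\hat u. \tag{6}
$$

It does not explode, since $\hat p$ is bounded below on finite time intervals. For $V=|\hat p|$ and constant input,

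$$
\mathcal LV=-\kappa\Delta+\bar ue^{-\hat p}\quad(\hat p\ge\Delta),\qquad
\mathcal LV=\kappa\Delta+2\bar u-\bar ue^{-\hat p}\quad(\hat p\le0).
$$

Hence, $\mathcal LV\le-\kappa\Delta/2$ outside a compact interval. From this interval, sufficiently many downward steps followed by one upward step give a density bounded below on any prescribed compact set. The record estimator is therefore ergodic.

We call a finite measure on $Z\times\mathbb R$ *regular* if, on each line $\{z\}\times\mathbb R$, it has a lower semicontinuous density with values in $[0,\infty]$.

**Theorem 1.** *Under the assumptions of Section II, the following holds.*

*(i) For every recurrent system $\Sigma$ in normal form (5) and every $\varepsilon>0$, there is a recurrent, scale-invariant, discrete system $\Sigma'$ whose behaviors are exactly those of $\Sigma$ for regular initial laws. From corresponding initial laws, the two systems can be coupled such that their outputs coincide and the gain of $\Sigma'$ is at most $1+\varepsilon$ times that of $\Sigma$. If $\Sigma$ is ergodic, then so is $\Sigma'$, and both have the same behavior after pre-adaptation to any $\bar u>0$.*

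*(ii) A recurrent discrete system is scale-invariant if and only if it has the same set of behaviors as a recurrent system in normal form.*

To prepare the proof, fix $\Delta>0$ and call the sets $\{z\}\times[n\Delta,(n+1)\Delta)$, $n\in\mathbb Z$, *cells*. We *pad* the normal form by adding, on each cell, silent absorptions which leave the state unchanged and occur at rate

$$
u(t)\,\big(\lambda_1(z,n\Delta)-\lambda_1(z,\hat p)\big).
$$

This changes neither the state process nor the output. It increases the gain at most by the factor $e^\Delta$, and causes no explosion. After padding, both total rates are constant on each cell.

A *letter* $\ell=(i,y,c)$ records the type of a transition, its symbol, and the cell in which it ends. Let $M_\ell(x,dx')$ be the padded kernel $R_{i,y}$ restricted to $x'\in c$. There are countably many letters, and $M_\ell$ does not depend on the input.

**Lemma 1.** *Let $\{\Lambda_j\}$ be a countable family of probability measures, each carried by one cell, such that*

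$$
\Lambda_jM_\ell=\sum_{j'}r_\ell(j,j')\,\Lambda_{j'},\qquad r_\ell(j,j')\ge0, \tag{7}
$$

*for all $j$ and $\ell$. Let $\Sigma'$ be the chain which, for each $\ell=(i,y,c)$, jumps from $j$ to $j'$ and emits $y$ at rate $u(t)^i\,r_\ell(j,j')$. Then, for every input, $\Sigma'$ started in $j_0$ and the padded normal form started in $\Lambda_{j_0}$ can be coupled such that they produce the same letters at the same times. Moreover, given the history of $\Sigma'$ up to time $t$, the state $x(t)$ has law $\Lambda_{j(t)}$.*

*Proof.* Taking total masses in (7) shows that $j$ has the same total rates as the cell carrying $\Lambda_j$. Run the padded system together with a label $j$. After a transition with letter $\ell$ into $x'$, choose the new label $j'$ with probability

$$
\frac{d\big(r_\ell(j,j')\Lambda_{j'}\big)}{d(\Lambda_jM_\ell)}(x').
$$

By (7), these probabilities sum to one almost everywhere. If the state before the transition has law $\Lambda_j$, the part of $\Lambda_jM_\ell$ which receives the label $j'$ is $r_\ell(j,j')\Lambda_{j'}$.

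Waiting times depend only on the cell. By induction on $n$, the probability of exactly $n$ transitions up to time $t$, with times in $dt_k$, letters $\ell_k$, labels $j_k$, and $x(t)\in dx$, is therefore

$$
\exp\Big(-\int_0^t\big[\lambda_0(j(\tau))+u(\tau)\lambda_1(j(\tau))\big]d\tau\Big)\prod_{k=1}^nu(t_k)^{i_k}\,r_{\ell_k}(j_{k-1},j_k)\,dt_k\ \cdot\ \Lambda_{j_n}(dx).
$$

The factor in front of $\Lambda_{j_n}$ is the path law of $\Sigma'$. This proves both claims, and also that $\Sigma'$ does not explode. ∎

Call an interval *dyadic* if it arises from some $[n\Delta,(n+1)\Delta)$ by repeated halving into half-open intervals. Let $U_{z,I}$ be the uniform law on $\{z\}\times I$.

**Lemma 2.** *For any $L>0$, a finite measure is regular if and only if it is a countable nonnegative combination of laws $U_{z,I}$ with $I$ dyadic and $|I|\le L$. Regularity is preserved by translations, by each $M_\ell$, and by subtracting a multiple of some $U_{z,I}$ if the result is nonnegative.*

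*Proof.* Up to a null set, such a combination has as its density a sum of indicators of open intervals with nonnegative weights. This sum is lower semicontinuous. Conversely, an integrable lower semicontinuous $f\ge0$ satisfies

$$
f=\sum_{|I|\le L}\Big(\inf_If-\inf_{I^+}f\Big)\mathbf 1_I,
$$

where $I^+$ is the dyadic parent of $I$, and the second infimum is read as zero for the longest intervals. Indeed, at each point the partial sums are the infima over shrinking dyadic intervals containing it, and these converge to the value of $f$.

The claim for translations is clear. The kernel $M_\ell$ acts by multiplication with nonnegative functions continuous outside $\Delta\mathbb Z$, convolution with finite measures, and countable summation. Each operation preserves lower semicontinuity: for the first, set the factor to zero on $\Delta\mathbb Z$, and for the second, use Fatou's lemma. Finally, $\max(f-c\mathbf 1_{\bar I},0)$ is lower semicontinuous for $c\ge0$. ∎

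*Proof of Theorem 1.* For (i), set $\Delta=\log(1+\varepsilon)$ and pad $\Sigma$.

*Step 1: A sequence of letters which forgets the estimate.* We claim that there are letters $\ell_1,\dots,\ell_m$, dyadic intervals $I_*$ and $I_o$ with $|I_o|\le|I_*|$, and $\delta>0$ such that

$$
M_{\ell_1}\cdots M_{\ell_m}(x,\cdot)\ \ge\ \delta\,U_{z_*,I_o}\qquad\text{for all }x\in C:=\{z_*\}\times I_*. \tag{8}
$$

Consider the loops $z_*=z_0,z_1,\dots,z_n=z_*$, with a type $i_k$ and a symbol $y_k$ for each step. Put $K_k=K_{i_k,y_k}(z_{k-1},z_k,\cdot)$. There are countably many loops. If all convolutions $K_1*\dots*K_n$ were singular, a single null set containing $0$ would carry them. Started in $(z_*,0)$, the system would then have $\hat p$ in this null set whenever $z=z_*$, contradicting recurrence. Thus, some loop has a convolution which is not singular.

Let $m=2n$ and $0<\eta<\Delta/m^2$. Cut each $K_k$ into its restrictions to countably many intervals of length $\eta$. For some choice of one piece per step, the convolution $\nu$ of the pieces is still not singular. It dominates a nonzero bounded density $f$ with compact support. Since $f*f$ is continuous and nonzero, $\nu*\nu$ dominates a positive multiple of Lebesgue measure on an interval $J$.

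Traverse the loop twice, using only the chosen pieces. The sum of the first $k$ increments then lies in a fixed closed interval $J_k$ of length at most $m\eta$. Consider the set of all $\hat p$ for which some $\hat p+J_k$, $1\le k\le m$, meets $\Delta\mathbb Z$. This set is closed and $\Delta$-periodic, and has measure at most $m^2\eta<\Delta$ per period. Choose a dyadic $I_*$ in its complement with $|I_*|<|J|$.

Each interval $I_*+J_k$ avoids $\Delta\mathbb Z$. Hence, the $k$-th step ends in the same cell for all starting points in $C$, which defines $\ell_k$. The factors $e^{-\hat p}$ in (5) are bounded below on the finitely many cells involved. Moreover, the intervals $\hat p+J$, $\hat p\in I_*$, have a common dyadic subinterval $I_o$ with $|I_o|\le|I_*|$. This proves (8).

*Step 2: The discrete system.* Its states are the triples $j=(z,I,k)$ of two kinds:

- $k=0$, $z\in Z$, and $I$ is dyadic with $|I|\le|I_*|$;
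- $0<k<m$, $z=z_*$, and $I\subseteq I_*$ is dyadic.

The index $k$ counts how many of the letters in (8) have occurred. Let $D$ be the set of all states with $z=z_*$ and $I\subseteq I_*$, and let $o=(z_*,I_o,0)$. Define

$$
\Lambda_j=\frac1{a_j}\,U_{z,I}M_{\ell_1}\cdots M_{\ell_k},
$$

where $a_j$ is the normalizing mass and $a_j=1$ for $k=0$. By (8), $a_j>0$. The $a_j$ have a common upper bound $A$, since each is at most a product of total rates of the cells from Step 1. Every $\Lambda_j$ is regular and carried by one cell.

We choose the coefficients in (7) as follows.

- If $j=(z_*,I,k)\in D$, $\ell=\ell_{k+1}$ and $k+1<m$, we use $\Lambda_jM_\ell=(a_{j'}/a_j)\Lambda_{j'}$ with $j'=(z_*,I,k+1)$.
- If $j=(z_*,I,m-1)\in D$ and $\ell=\ell_m$, we split off $(\delta/a_j)\Lambda_o$, which is possible by (8). We expand the remainder into states with $k=0$ by Lemma 2.
- In all other cases, we expand $\Lambda_jM_\ell$ into states with $k=0$ by Lemma 2.

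Lemma 1 now yields $\Sigma'$, the coupling, and the bound on the gain.

*Step 3: Invariance.* By Lemma 1, the behavior of $\Sigma'$ for the initial law $\alpha$ is that of $\Sigma$ for $\sum_j\alpha(j)\Lambda_j$. By Lemma 2, these mixtures are exactly the regular laws. Translates of regular laws are regular, so $\Sigma'$ is scale-invariant.

*Step 4: Recurrence.* Fix a constant input $\bar u>0$. From any $j\in D$, follow the remaining letters of (8) and end in $o$. The product of the coefficients along this path is at least $\delta/a_j\ge\delta/A$. The total transition rates of the states in $D$ are positive and take finitely many values. Hence, there is a $\beta>0$ such that, from every state in $D$, a transition into $o$ occurs within $m$ transitions with probability at least $\beta$.

It follows that, from any initial state, the expected number of sojourns in $D$ before the next transition into $o$ is at most $m/\beta$. The time spent in $D$ until then has finite mean.

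On the other hand, $\Lambda_j(C)=0$ for $j\notin D$. By Lemma 1 and Fubini's theorem, $\Sigma'$ is therefore almost surely in $D$ at almost every time at which $\Sigma$ is in $C$. Since $\Sigma$ is recurrent, $\Sigma'$ spends an infinite time in $D$. Thus, from every state, it enters $o$ infinitely often, and is recurrent.

Now let $\Sigma$ be ergodic. Then $\mu_{\bar u}(C)>0$, since otherwise the stationary process would spend no time in $C$. The transitions into $o$ cut the path of $\Sigma'$ into independent, identically distributed cycles, each with a finite mean time in $D$. If the mean cycle length were infinite, the law of large numbers would make the fraction of time in $D$ tend to zero. But its lower limit is at least $\mu_{\bar u}(C)$. Hence, $\Sigma'$ has a stationary law $\mu'_{\bar u}$. By Lemma 1, $\sum_j\mu'_{\bar u}(j)\Lambda_j$ is stationary for $\Sigma$ and thus equals $\mu_{\bar u}$. This completes (i).

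For (ii), sufficiency holds because the behaviors of a normal form are closed under all $S_p$.

For necessity, let a recurrent, scale-invariant system on a countable set $X$ be given. For each state $j$, the set of pairs $(p,\alpha)$ with $b_\alpha=S_pb_j$ projects onto $\mathbb R$. It is closed in $\mathbb R\times\ell^1(X)$. Indeed, by Scheffé's lemma for the path densities, the output law on a finite time interval is continuous in total variation with respect to $\alpha$ and to the scale of the input. The Jankov–von Neumann theorem [8, Theorem 18.1] thus provides a universally measurable choice $p\mapsto\alpha_{j,p}$ with $b_{\alpha_{j,p}}=S_pb_j$.

Define a normal form with $Z=X$ in which the given system runs with input $\hat u$ and leaves $\hat p$ unchanged. In addition, while $z=o$, let $\hat p$ jump silently according to (6). When it jumps by $s$, redraw $z$ from $\alpha_{o,-s}$. We call these jumps *switches*. Downward switches have a bounded rate, so $\hat p$ is bounded below and there are finitely many switches on finite time intervals. In particular, there is no explosion.

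Compare the process which performs only the first $n$ switches with the one which performs only the first $n+1$. They agree until switch $n+1$. Afterwards, their outputs have the same conditional law, because for every remaining input $u$,

$$
b_{\alpha_{o,-s}}(e^{-\hat p-s}u)=b_o(e^{-\hat p}u).
$$

Letting $n\to\infty$, we find that the switches do not affect the output law. The behavior from $(z,\hat p)$ is thus $S_{\hat p}b_z=b_{\alpha_{z,\hat p}}$. By averaging, every behavior of the normal form is one of the given system. The reverse inclusion follows by starting with $\hat p=0$.

Finally, let the input be constant and positive. As a function of the time spent in $o$, the estimate $\hat p$ evolves according to (6). If this time were finite, there would be a last switch, because (6) does not explode. After it, the given system would run with a constant positive input and spend an infinite time in $o$, a contradiction. Recurrence of the normal form, with $z_*=o$, now follows from that of (6). ∎

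The coupling explains how $\Sigma'$ works. It contains no estimate $\hat p$. Its state is the conditional law of the estimate of a second system, which need not exist physically. Without padding, a period in which nothing is absorbed would be evidence for a low gain. The conditional law would then change continuously, at a speed depending on the input. Padding removes this evidence, so the law changes only at transitions. Transitions can still make the law sharper, but the noise of the integrator blurs it again, as expressed by (8).

The next theorem shows that mixing of states, unbounded gain and silent absorptions are not peculiar to our construction.

**Theorem 2.** *Consider a discrete system (2).*

*(i) Suppose that it is scale-invariant and that $b_j(u)$ depends on $u$. Then, for all but countably many $p$, no state $j'$ satisfies $b_{j'}=S_pb_j$. In particular, the scalings are not matched by state transformations. Furthermore, $b_j$ is a mixture of behaviors $b_l\ne b_j$ of other states.*

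*Suppose instead that the system is ergodic and detects fold-changes, and that $b_{\mu_1}(u)$ depends on $u$. Then:*

*(ii) There is a $c>0$ such that $\sum_j\mu_{\bar u}(j)\lambda_1(j)\ge c/\bar u$ for all $\bar u>0$. In particular, there are infinitely many states.*

*(iii) Some state of positive stationary probability has silent absorptions.*

*Proof.* (i) If $S_pb_j=S_{p'}b_j$ for some $p\ne p'$, then $b_j(u)=b_j(e^{-n|p-p'|}u)$ for all $n$. On finite time intervals, the right side tends to $b_j(0)$, again by Scheffé's lemma. Then $b_j(u)$ would not depend on $u$. Hence, $p\mapsto S_pb_j$ is injective, and the first claim follows from countability.

Choose $p$ such that $S_pb_j$ is not the behavior of a single state. By invariance, $S_pb_j=\sum_k\alpha(k)b_k$ and $S_{-p}b_k=\sum_l\alpha_k(l)b_l$ for some laws $\alpha$ and $\alpha_k$. Thus,

$$
b_j=\sum_{k,l}\alpha(k)\alpha_k(l)\,b_l.
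$$

If all behaviors of positive weight on the right were equal to $b_j$, then $b_k=S_pb_j$ whenever $\alpha(k)>0$, contrary to the choice of $p$. Moving the terms equal to $b_j$ to the left and renormalizing gives the mixture.

(ii) Choose $u$ and $T$ such that $b_{\mu_1}(u)$ and $b_{\mu_1}(1)$ have total variation distance $d>0$ on $[0,T]$. By (4), $b_{\mu_{\bar u}}(\bar uu)$ and $b_{\mu_{\bar u}}(\bar u)$ have the same distance. Couple the two corresponding processes so that they share transitions as long as possible. In state $j$, they separate at rate $\bar u\,|u(t)-1|\,\lambda_1(j)$. Since the second process is stationary,

$$
d\le\bar u\sum_j\mu_{\bar u}(j)\lambda_1(j)\int_0^T|u(t)-1|\,dt.
$$

(iii) The states of positive stationary probability are those reachable from $o$, so they do not depend on $\bar u$. Suppose that none of them has silent absorptions. After pre-adaptation to $\bar u$, apply the input $s\bar u/T$ on $[0,T]$, with $s\ge0$. From state $j$, the first transition is spontaneous and occurs before $T$ with probability at most $\lambda_0(j)T$. If the first transition is an absorption, it is reported. As $T\to0$, the probability of no output on $[0,T]$ therefore tends to

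$$
\sum_j\mu_{\bar u}(j)\,e^{-s\bar u\lambda_1(j)}.
$$

By (4), this Laplace transform does not depend on $\bar u$. Hence, neither does the law of $\bar u\lambda_1$ under $\mu_{\bar u}$. This law is purely atomic, and by (ii) it has an atom $a>0$. But then $a/\bar u$ is the gain of some state for every $\bar u>0$, contradicting countability. ∎

## IV. Examples

### A. An integrator on a lattice

The obvious discrete version of (1) has $\hat p\in\Delta\mathbb Z$. Let $\hat p$ decrease silently by $\Delta$ at rate $1$, and let it increase by $\Delta$ and emit a spike at rate $\hat u$. With $\xi=\hat p-\log\bar u$, detailed balance reads $\mu(\xi+\Delta)=e^{-\xi}\mu(\xi)$. It has the summable solution $\mu(\xi)\propto\exp(-\xi(\xi-\Delta)/(2\Delta))$, so the system is ergodic.

Multiplying the balance equation by $e^{-n\xi}$ and summing gives $\mathbb E\,\hat u^{n+1}=e^{n\Delta}\,\mathbb E\,\hat u^n$, and thus

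$$
\mathbb E\,\hat u^n=e^{\Delta n(n-1)/2}.
$$

The spike rate adapts perfectly, and no integer moment of the rescaled input depends on the background. This is the classical family of discrete laws sharing the moments of a lognormal law [13]. Nevertheless, every absorption is reported. By Theorem 2(iii), the system does not detect fold-changes, however small $\Delta$ is.

### B. An exact fold-change detector with two integers

Fix $q>1$ and set $d_k=q^{k+1}-q^k$. Consider the chain on pairs $(k,n)$ of integers, $n\ge1$, with the following transitions.

| Transition | Rate | Output |
|---|---|---|
| $(k,n)\to(k+1,n)$ | $\kappa$ | silent |
| $(k,n)\to(k,n+1)$ | $u\,d_k\,n/(n+1)$ | silent |
| $(k,n)\to(k,n+1)$ | $u\,d_k/(n+1)$ | spike |
| $(k,n)\to(l,1)$, for each $l<k$ | $u\,d_l$ | spike |

Shifting $k$ compensates only for scalings by powers of $q$. Nevertheless, this chain is ergodic and satisfies (4) for every real $p$.

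To prove this, take the record estimator (6) with $\Delta=\log q$, and let it spike at each absorption. Its gain $\lambda=e^{-\hat p}$ is multiplied by $q$ at rate $\kappa$. At rate $u\lambda$, the gain is replaced by a uniform point of $(0,\lambda)$. The cells are $q^k<\lambda\le q^{k+1}$. After padding, each absorption can be described by a uniform mark in $(0,q^{k+1}]$. If the mark is below $\lambda$, it replaces $\lambda$ and causes a spike.

Let $\Lambda_{k,n}$ be the law of the minimum of $n$ independent uniform points of $(q^k,q^{k+1}]$. Multiplication by $q$ turns it into $\Lambda_{k+1,n}$. A mark in a lower cell $l$ gives $\Lambda_{l,1}$. A mark in the same cell gives $\Lambda_{k,n+1}$. In the last case, by exchangeability, the new mark is the minimum with probability $1/(n+1)$, independently of the value of the minimum. These statements are (7), with the rates in the table.

Step 4 in the proof of Theorem 1 applies with $C$ the cell $k=1$, $D=\{(1,n):n\ge1\}$, $o=(0,1)$ and $m=1$. Hence, the chain is ergodic and has the same pre-adapted behaviors as (6). This proves (4).

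The mean response has a simple form. Extend the input by $\bar u$ to negative times, and let marks arrive on all of $(0,\infty)$ with intensity $u(\tau)\,d\tau\,d\lambda$. Multiply all existing marks by $q$ at the points of a Poisson process $P$ of rate $\kappa$. The smallest mark then evolves as the pre-adapted gain of (6). Given $P$, the marks at time $t$ form a Poisson process of constant intensity

$$
w(t)=\int_{-\infty}^tq^{-P(\tau,t]}\,u(\tau)\,d\tau,
$$

where $P(\tau,t]$ counts the points in $(\tau,t]$. The mean spike rate of the chain is therefore exactly $u(t)\,\mathbb E[1/w(t)]$. As in an incoherent feed-forward loop, the input is divided by a fading average of its past.

This example also shows that the surplus of absorptions in Theorem 1(i) cannot be removed. Take any ergodic discrete system with the same pre-adapted behaviors. It emits nothing for $u=0$, so each of its spikes after pre-adaptation is an absorption. By Theorem 2(iii), it has further, silent absorptions. Its mean adapted gain thus strictly exceeds that of (6).

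### C. Discrete versions of deterministic networks

Finally, we show that exact discrete invariance is compatible with all of the dynamics allowed by (1). The following result applies, in particular, to the normal forms of the feed-forward loop, the bistable switch and the circadian model in [11].

**Theorem 3.** *In (1), let $z$ range over an open set $Z_0\subseteq\mathbb R^d$. Let $F=(f_z,h_e)$ be locally Lipschitz on $Z_0\times(0,\infty)$, and let $h_z$ be continuous. Then there are ergodic, scale-invariant, discrete systems $\Sigma'_N$, whose outputs $y_N$ are functions of their states, with the following property. For every initial condition of (1), there are initial states of the $\Sigma'_N$ such that*

$$
\sup_{t\le T}|y_N(t)-y(t)|\to0\quad\text{in probability}
$$

*for every input which is bounded away from zero on $[0,T]$ and for which the solution of (1) exists on $[0,T]$.*

*Proof.* We construct ergodic normal forms and apply Theorem 1. For large $N$, let $G_N$ consist of the points of $Z_0\cap N^{-2}\mathbb Z^d$ with norm at most $N$ and distance at least $1/N$ from the complement of $Z_0$. The variable part has a resting state $z_*$ and finitely many active states $(z,v)$, with $z\in G_N$ and $v\in\{N^{-2},2N^{-2},\dots,N\}$. Write $\xi=(z,\hat p)$. In the active states:

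- $v$ increases by $N^{-2}$ at rate $N^3\hat u$, and decreases by $N^{-2}$ at rate $N^3v$;
- the coordinate $\xi_k$ changes by $N^{-2}\operatorname{sign}F_k(z,v)$ at rate $N^2|F_k(z,v)|$;
- the system goes to rest at rate $1/N$.

Steps which would leave the grid are suppressed. At rest, $\hat p$ follows (6) with $\kappa=\Delta=1$ and both rates multiplied by a constant $\gamma$. The system returns from rest to a fixed active state at rate $1$. The output is $h_z(z)$ in the active states and $0$ at rest.

This is a normal form (5). It does not explode, because $\hat p$ decreases only by bounded steps at a bounded rate. Let $c=N(1+\max|h_e|)$, with the maximum taken over the active states, and choose $\gamma=2c+2$. For $V=|\hat p|+c\,\mathbf 1_{\text{active}}$, we have $\mathcal LV\le-1$ in the active states. At rest, $\mathcal LV\le c-\gamma/2=-1$ outside a compact interval. As for (6), the system is ergodic. Let $\Sigma'_N$ be its discrete realization.

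Start $\Sigma'_N$ in the state $((z_N(0),1),I,0)$. Here, $z_N(0)$ is a grid point nearest to $z(0)$, and $I$ is an admissible dyadic interval containing $\hat p(0)$ with $|I|\le1/N$. By Lemma 1, it suffices to prove convergence for the normal form with $\hat p_N(0)$ uniform on $I$. We use the standard martingale argument for fluid limits, compare [10]. The probability of resting before time $T$ tends to zero, so we may omit this transition.

Choose $r>0$ such that the closed $r$-neighborhood of $z([0,T])$ lies in $Z_0$. Choose $0<a<1<b$ such that $e^{-p}u(t)\in[a,b]$ whenever $t\le T$ and $|p-\hat p(t)|\le r$. Let $\theta$ be the minimum of $T$ and the first time at which $|\xi_N-\xi|>r$ or $v_N\notin[a/2,2b]$. For large $N$, no step is suppressed before $\theta$. Thus, for $t\le\theta$,

$$
\xi_N(t)=\xi_N(0)+\int_0^tF(z_N,v_N)\,d\tau+A_N(t),\qquad
v_N(t)=1+N\int_0^t(\hat u_N-v_N)\,d\tau+B_N(t).
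$$

The stopped martingales $A_N$ and $B_N$ have variances $O(N^{-2})$ and $O(N^{-1})$. By Doob's inequality, both are $o(1)$, which here means uniformly in $t\le\theta$ and in probability. With $\phi_N(t)=Ne^{-Nt}$ and convolution over $[0,t]$,

$$
v_N=e^{-Nt}+\phi_N*\hat u_N+(B_N-\phi_N*B_N).
$$

The sum of the first two terms lies in $[a,b]$, and the last term is $o(1)$. Since $\|\phi_N\|_1\le1$ and $\phi_N*\hat u\to\hat u$ in $L^1[0,T]$, we obtain

$$
\int_0^t|v_N-\hat u|\,d\tau\le o(1)+\int_0^t|\hat u_N-\hat u|\,d\tau.
$$

The Lipschitz bounds now give $|\xi_N(t)-\xi(t)|\le o(1)+L\int_0^t|\xi_N-\xi|\,d\tau$, with $L$ independent of $N$. By Gronwall's inequality, $\xi_N-\xi=o(1)$. Hence, $\theta=T$ with probability tending to one, and the claim follows from the continuity of $h_z$. ∎

## V. Discussion

For analytic and irreducible differential equations, a symmetry of the input-output behavior comes from a symmetry of the state space. For countable Markov chains, this fails. Their behaviors can be exactly invariant under all scalings, although no responsive chain has the corresponding state transformations. The integral feedback of [11] remains valid as a description of the behaviors of recurrent chains, but its estimate need not be a variable of the system.

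Theorem 1 also gives a design method. One may design a recurrent system with a real-valued integrator, for which invariance is evident, and then remove the real variable without changing the output law. The price is a surplus of absorbed input molecules, which can be made arbitrarily small but, in general, not zero. The integrator must be noisy for this method to apply: by Step 1 of the proof, recurrence requires increments which accumulate to a law with an absolutely continuous part.

Two limitations remain. First, the converse in Theorem 1(ii) assumes (3) rather than only (4), and it yields a recurrent normal form which we have not shown to be ergodic when the chain is. Second, the input enters our chains by mass action, but their dependence on the internal state is unrestricted. The detector of Section IV-B, for example, uses rates exponential in $k$ and rational in $n$, and it resets its counter. Whether a finite network with mass-action kinetics throughout can detect fold-changes exactly in law remains open.
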